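# How Often Is Noise Unambiguous?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazooji and Shomorony regard a $K$-clustering as unambiguous if it is weakly separable and local maximum separable. They prove that, for a given density parameter $N_p$, such a clustering is unique and efficiently recoverable. We ask how often a dataset with no clusters has an unambiguous clustering. For $n$ uniform points on an interval and $N_p=o(\log n)$, the probability tends to $\sum_m (8/j_m^2)^K$, where the $j_m$ are the positive zeros of the Bessel function $J_1$. This equals $1/3$, $1/6$ and $4/45$ for $K=2,3,4$. We also identify the limit when $N_p\sim\beta\log n$. For $K=2$ it increases with $\beta$ up to $\beta^*=0.3733\ldots$, and beyond $\beta^*$ it is zero. If $N_p$ is chosen after seeing the data, then with high probability the sample has a Catalan number of different unambiguous $K$-clusterings, which is the most that any dataset can have. In contrast, for uniform points on a torus of dimension at least two and fixed $N_p$, the probability of an unambiguous $K$-clustering is $n^{-(K-1)+o(1)}$.

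## I. Introduction

A dataset can often be divided into $K$ clusters in several plausible ways. Mazooji and Shomorony [1] proposed a criterion for when one of these divisions is the right one. Roughly, each cluster must be better connected internally than it is to the others, and no dense region inside a cluster may stand out as much as the clusters do. Separation is measured relative to local density, so the criterion allows clusters of any shape and density. Their algorithm, Minimal Seed Expansion, finds the clustering that meets the criterion whenever there is one.

The criterion can be checked from the data alone, so it is tempting to treat it as a certificate that the clusters are real. In this work we determine how often this certificate is issued to uniform noise. We show that

- on a line, noise is unambiguous with a positive limiting probability, which has a closed form that is the same for all $N_p=o(\log n)$;
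- using $\beta\log n$ neighbors makes a false certificate for two clusters more likely, until $\beta$ reaches a sharp threshold;
- searching over $N_p$ certifies as many different $K$-clusterings of the noise as is combinatorially possible;
- in higher dimensions the certificate is reliable, and each additional false cluster costs a factor $n^{-1+o(1)}$ in probability.

None of this conflicts with the recovery guarantee of [1], which concerns a given dataset and a given $N_p$.

We first review earlier work and fix notation. We then state our results and prove them, starting with the line. The appendix treats strong separability, a stricter condition from [1].

## II. Related Work

The conditions of [1] are defined on the dendrogram used by HDBSCAN [2]. Statistical work on such dendrograms mostly concerns recovering true clusters and pruning false ones [3]. Recent work also gives sampling thresholds for separating manifold components and tracks the number of clusters as the neighborhood size varies [4]. The uniform distribution is a standard null model for clustering [5], but we know of no published analysis of the criterion of [1] under any null model.

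The relative separability of [1] is a multiplicative relative of the prominence used in persistence-based clustering [6]. The closest probabilistic result is due to Bobrowski and Skraba [7]. For a related filtration of uniform noise in dimension $d$, with minimum cluster size $k$, they show that the largest death-to-birth ratio is $n^{1/(d(k-1))+o(1)}$. This scale reappears in our proof of Theorem 3. It does not decide unambiguity, which depends on the locations and relative order of the extreme features.

Hartigan [8] showed that single linkage behaves differently in one and in several dimensions. For uniform points in a cube of dimension $d\ge2$, Penrose [9] proved that with high probability the connectivity threshold equals the largest nearest-neighbor distance. Together with Lemma 1 below, this shows that false certificates in the cube have probability $o(1)$. It gives no polynomial rate, and small components are rarer than isolated points by only a power of the mean degree [10].

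Our proofs draw on the classical study of extreme spacings [11] and of extreme moving sums over logarithmic windows [12], [13]. They also use the tiling and empty half-ball arguments that are standard for random geometric graphs [14]. We prove the estimates that we need. Beyond textbook probability, we use only Harris's inequality [15] and Kishore's recurrence for sums over Bessel zeros [16].

## III. Preliminaries

Let $X$ be a set of $n$ distinct points in a metric space. We write $k=N_p$ and always assume $2\le k\le n$. A $K$-clustering is a partition of $X$ into $K$ nonempty clusters, and $K\ge2$ is fixed throughout. We write $L=\log n$, and "whp" means with probability tending to one as $n\to\infty$.

The following notions are from [1]. The *sparsity* $\epsilon(x)$ is the distance from $x$ to its $(k-1)$th nearest neighbor. The quantity $\epsilon(x,y)$ is the least $r$ for which $x$ and $y$ are joined by a chain in $X$ whose steps have length at most $r$ and whose points have sparsity at most $r$. In particular, $\epsilon(x,x)=\epsilon(x)$. For a cluster $c$, put $\epsilon^*(c)=\max_{x,y\in c}\epsilon(x,y)$. A point $x$ is a *local maximum* if no point within distance $\epsilon(x)$ of it has smaller sparsity. Finally, $A(x,y)=\epsilon(x,y)/\epsilon(x)$.

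**Definition 1 ([1]).** A clustering $C$ is *weakly separable* if $\epsilon^*(c)<\epsilon(x,y)$ whenever $x\in c\in C$ and $y\notin c$.

Let $A^\ell(C)$ be the maximum of $A(x,y)$ over local maxima $x$ and points $y$ of the same cluster with $\epsilon(y)\le\epsilon(x)$. Then $C$ is *LM-separable* if $A^\ell(C)<A(z,y)$ whenever $z$ has least sparsity in its cluster and $y$ lies in another cluster.

We call $C$ *unambiguous* if it has both properties.

The *$r$-graph* on a set joins points at distance at most $r$. For a cluster $c$, let $h(c)$ be the least $r$ for which the $r$-graph on $c$ is connected. Also put
$$g(c)=\operatorname{dist}(c,X\setminus c),\qquad m(c)=\min_{x\in c}\epsilon(x),\qquad R(x,y)=\frac{\epsilon(x,y)}{\max\{\epsilon(x),\epsilon(y)\}}.$$

**Lemma 1.**

(a) $C$ is weakly separable if and only if $h(c)<g(c)$ and $\max_{x\in c}\epsilon(x)<g(c)$ for every $c\in C$.

(b) A weakly separable $C$ is LM-separable if and only if $R(x,y)<\min_{c\in C} g(c)/m(c)$ for all $x,y$ in a common cluster.

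*Proof.* The inequalities in (a) give $\epsilon^*(c)<g(c)$. Any chain leaving $c$ has a step of length at least $g(c)$, so $C$ is weakly separable.

Conversely, suppose $C$ is weakly separable, and take $x\in c$ and $y\notin c$ at distance $g(c)$. Both $\epsilon(x)$ and $\epsilon(y)$ are smaller than $\epsilon(x,y)$, which is at most $\max\{g(c),\epsilon(x),\epsilon(y)\}$. Hence $\epsilon(x,y)=g(c)$, and $\epsilon^*(c)<g(c)$. Chains at level $\epsilon^*(c)$ cannot leave $c$, so the inequalities in (a) follow.

This also shows that $\min_{y\notin c}A(z,y)=g(c)/m(c)$ when $z$ has least sparsity in $c$. For (b), it therefore suffices to show that $A^\ell(C)$ equals the maximum $R^*$ of $R$ within clusters.

Clearly $1\le A^\ell(C)\le R^*$. If $R^*>1$, choose a maximizing pair with $\epsilon(x)+\epsilon(y)$ least and $\epsilon(y)\le\epsilon(x)$. Suppose some $x'$ within distance $\epsilon(x)$ of $x$ has smaller sparsity. By (a), $x'$ is in the same cluster. Since $\epsilon(x,x')=\epsilon(x)<\epsilon(x,y)$, we have $\epsilon(x',y)\ge\epsilon(x,y)$. Thus $R(x',y)\ge R^*$, contradicting the choice of the pair. So $x$ is a local maximum and $A^\ell(C)=R^*$. ∎

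Suppose $X\subset\mathbb R$ has distinct spacings between consecutive points. A *$K$-pruning* of $X$ is obtained from $\{X\}$ in $K-1$ steps, each of which splits one current part at its largest spacing. A pruning is described by a plane binary tree $\tau$ with $K$ leaves, and different trees give different prunings. The number of such trees is the Catalan number $\mathrm{Cat}_{K-1}=\frac1K\binom{2K-2}{K-1}$.

Every cluster of a pruning has $h(c)<g(c)$. Conversely, suppose all clusters of $C$ have $h(c)<g(c)$. Each is then a run of consecutive points whose inner spacings are smaller than the spacings bounding it. So the largest spacing in a union of two or more adjacent clusters lies between clusters, and by induction $C$ is a pruning. In particular, every weakly separable clustering of $X$ is a pruning.

## IV. Results

### A. Noise on a Line

Our limits are expressed through two independent unit-rate Poisson processes on $[0,1]\times(0,\infty)$, whose atoms we call *cuts* and *peaks*. Each atom has a position and a time. Early cuts will represent the largest spacings, and early peaks the densest points.

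A $K$-pruning of $[0,1]$ is formed as above, by splitting an interval at the earliest cut in its interior. For an interval $I$ of a pruning, let $s(I)$ be the latest time of a cut at an endpoint of $I$, and let $t(I)$ be the time of the earliest peak in $I$. Let $\sigma(v,v')$ be the time of the earliest cut between positions $v$ and $v'$.

**Definition 2.** For $\lambda\ge0$, a pruning of $[0,1]$ is *$\lambda$-good* if any two distinct peaks $(v,t)$ and $(v',t')$ in a common interval satisfy
$$\sigma(v,v')^\lambda\max\{t,t'\}>\max_I\, s(I)^\lambda\, t(I).\tag{1}$$
We write $P_K(\lambda)$ for the probability that some $K$-pruning is $\lambda$-good.

Put $\lambda(0)=0$. For $\beta>0$, let $\lambda(\beta)$ be the solution in $(0,\beta)$ of
$$-\beta\log(1-\lambda/\beta)-\lambda=1.\tag{2}$$
The left side equals $\sum_{i\ge2}\lambda^i/(i\beta^{i-1})$, so the solution is unique and strictly increasing in $\beta$. Let $\beta^*=0.3733\ldots$ be the root in $(0,1)$ of $\beta\log(2e/\beta)=1$.

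**Theorem 1.** Let $X$ consist of $n$ independent uniform points on $[0,1]$.

(a) If $N_p/\log n\to\beta\in[0,\beta^*)$, then the probability that $X$ has an unambiguous $K$-clustering tends to $P_K(\lambda(\beta))$. This limit is at least $\binom{2K-1}{K}^{-1}$.

(b) For $N_p=o(\log n)$, and in particular for every fixed $N_p$, the limit is
$$P_K(0)=\sum_{m\ge1}\left(\frac{8}{j_m^2}\right)^K,$$
where $j_1<j_2<\cdots$ are the positive zeros of $J_1$.

(c) The limit $P_2(\lambda(\beta))$ is strictly increasing in $\beta$.

(d) If $\beta>\beta^*$, then whp no clustering with two or more clusters is weakly separable for any $N_p\ge\beta\log n$.

The first values in (b) are shown below. For large $K$ they are asymptotic to $(8/j_1^2)^K$, where $8/j_1^2\approx0.545$.

| $K$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $P_K(0)$ | $1/3$ | $1/6$ | $4/45$ | $13/270$ |

### B. Tuning the Density Parameter

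Different values of $N_p$ can certify different clusterings. For example, let $X$ be the union of
$$c_1=\{0,1,10\},\quad c_2=\{30,31,40\},\quad c_3=\{100,103,106\},\quad c_4=\{126,129,132\}.$$
For $N_p=2$, the clustering $[c_1,c_2,c_3\cup c_4]$ is unambiguous, with $\max R=20/3$ and $\min g/m=20$. For $N_p=3$, the clustering $[c_1\cup c_2,c_3,c_4]$ is unambiguous, with $\max R=20/9$ and $\min g/m=20/3$. Noise shows this behavior to the greatest possible extent.

**Theorem 2.**

(a) In any dataset, at most $\mathrm{Cat}_{K-1}$ different $K$-clusterings are unambiguous for some $N_p$.

(b) Let $X$ be as in Theorem 1, and let $M_n\to\infty$ arbitrarily slowly. Then whp exactly $\mathrm{Cat}_{K-1}$ different $K$-clusterings are unambiguous for some $N_p\le M_n$.

(c) For the same $X$ and fixed $M\ge2$, the probability that some $N_p\in\{2,\dots,M\}$ gives an unambiguous $2$-clustering tends to
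$$1-\int_0^1\bigl(1-2a(1-a)\bigr)^{M-1}\,da.$$

For a search over $N_p=2,\dots,20$, the limit in (c) is about $0.947$.

### C. Noise in Higher Dimensions

**Theorem 3.** Fix $d\ge2$ and $N_p\ge2$. If $X$ consists of $n$ independent uniform points on the flat torus $\mathbb R^d/\mathbb Z^d$, then the probability that $X$ has an unambiguous $K$-clustering is $n^{-(K-1)+o(1)}$.

The contrast with Theorem 1 has a geometric cause. On a line, the largest spacings cut off constant fractions of the data, and each piece has a fair chance of containing one of the densest points. In higher dimensions only tiny pieces can be cut off. LM-separability then requires each tiny piece to be nearly as dense as the densest spot in the whole sample.

## V. Proofs of Theorems 1 and 2

Definition 1 is invariant under translation and scaling. We may therefore take $X=\{x_1<\dots<x_n\}$ with independent $\mathrm{Exp}(1)$ spacings $\xi_i=x_{i+1}-x_i$.

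For $k\le i\le n-k+1$, the sparsity $\epsilon(x_i)$ depends only on the $2k-2$ spacings $\xi_{i-k+1},\dots,\xi_{i+k-2}$, which we call the *window* of $x_i$. It is nondecreasing in each of them, and
$$\Pr(\epsilon(x_i)\le r)=q(r):=\Pr(\mathrm{Poi}(2r)\ge k-1).$$
We use the Poisson rate function $\Phi_\beta(\rho)=\rho-\beta+\beta\log(\beta/\rho)$. Equation (2) says that $\Phi_\beta(\beta-\lambda)=1$. Also, $\Phi_\beta(2)$ is decreasing for $\beta\in(0,2)$ and equals $1$ at $\beta^*$.

In Lemmas 2–4 we assume $k/L\to\beta<\beta^*$ and write $\lambda=\lambda(\beta)$.

Divide the spacings into $N=\lfloor(n-1)/b\rfloor$ consecutive blocks of length $b=\lceil L^{3/2}\rceil$, leaving fewer than $b$ over. A point is *interior* to a block if its window lies in that block. For block $j$, let

- $G_j$ be its largest spacing;
- $\mu_j$ be the least sparsity of an interior point;
- $H_j$ be its largest sum of $k-1$ consecutive spacings.

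These triples are independent and identically distributed. Let $F$ be the distribution function of $\mu_1$. Since $\mu_1$ is a homogeneous function of degree one of the spacings,
$$F(r)=r^b\int_{\{y\ge0:\ \mu_1(y)\le1\}}e^{-r(y_1+\dots+y_b)}\,dy.\tag{3}$$
Thus $F$ is analytic and strictly increasing on $(0,\infty)$. Define $r(t)=F^{-1}(t/N)$.

The largest spacings differ from each other by factors $1+O(1/L)$. We first estimate the smallest sparsities at this same precision.

**Lemma 2.** Uniformly for $t<t'$ in a compact subset of $(0,\infty)$, we have $r(t')/r(t)=O(1)$ and
$$\log\frac{t'}{t}=(\lambda+o(1))\,L\,\log\frac{r(t')}{r(t)}.$$

*Proof.* A block contains $\lfloor b/2k\rfloor$ disjoint windows, so
$$1-(1-q(r))^{\lfloor b/2k\rfloor}\le F(r)\le b\,q(r).\tag{4}$$
Hence $q(r(t))$ is both $\Omega(1/n)$ and $O(k/n)$. Since $q(k)\ge1/2$, we have $r(t')\le k$ for large $n$.

For $\theta\le1$ and $r\le k$, termwise comparison of Poisson probabilities gives $q(\theta r)\le\theta^{k-1}e^{2k}q(r)$. Taking $r=r(t')$ and $\theta=r(t)/r(t')$ yields $\theta^{-(k-1)}=O(ke^{2k})$. This proves the first claim.

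For the second claim, the mean value theorem reduces the problem to showing that $D(r(t))=(\lambda+o(1))L$ uniformly, where $D(r)=rF'(r)/F(r)$.

Suppose first that $\beta=0$. Differentiating (3) gives
$$rF'(r)=\sum_{a=1}^b\mathbb E\bigl[(1-\xi_a)\mathbf 1\{\mu_1\le r\}\bigr].$$
Partition $\{\mu_1\le r\}$ into the events $E_i$ that $x_i$ is the leftmost interior point of sparsity at most $r$. If $\xi_a$ is outside the window of $x_i$, then $\mathbf 1_{E_i}$ is nondecreasing in $\xi_a$, so $\mathbb E[(1-\xi_a)\mathbf 1_{E_i}]\le0$. Each spacing in the window contributes at most $\Pr(E_i)$. Therefore $0\le D(r)\le 2k=o(L)$.

Now suppose that $\beta>0$. By (4) and Stirling's formula,
$$\log F(r)=k-2r-k\log(k/2r)+O(\log L),\tag{5}$$
uniformly for $2r/L$ in compact subsets of $(0,\beta)$. Since $\log F(r(t))=-(1+o(1))L$, monotonicity and (2) give $2r(t)/L\to\beta-\lambda$.

Put $r=r(t)$. A Laplace transform is log-convex, so by (3) the function $\psi(\theta)=\log F(\theta r)-b\log\theta$ is convex. Its derivative $\psi'(1)=D(r)-b$ lies between the left and right difference quotients with step $\eta=L^{-3/4}$. By (5), both quotients equal
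$$k-2r-b+O(b\eta+\eta^{-1}\log L).$$
The error is $o(L)$, so $D(r)=k-2r+o(L)=(\lambda+o(1))L$. ∎

Write $W(s,t)=(L-\log s)/r(t)$. For arguments in a compact subset of $(0,\infty)^2$, Lemma 2 gives
$$L\log\frac{W(s,t)}{W(s',t')}=\log\frac{s'}{s}+o(1)+\frac1{\lambda_n}\log\frac{t'}{t},$$
where $\lambda_n=\lambda_n(t,t')>0$ tends to $\lambda$ uniformly. Multiplying by $\lambda_n$ shows that
$$W(s,t)-W(s',t')\quad\text{has the sign of}\quad\log\frac{(s')^\lambda t'}{s^\lambda t}+o(1).\tag{6}$$

Next put $s_j=ne^{-G_j}$ and $t_j=NF(\mu_j)$, so that $G_j=L-\log s_j$ and $\mu_j=r(t_j)$.

**Lemma 3.** The point processes $\{(j/N,s_j)\}$ and $\{(j/N,t_j)\}$ on $[0,1]\times[0,\infty)$ converge jointly in distribution to the cuts and the peaks. Moreover, for fixed $T,\eta>0$, the following hold whp.

(i) Every spacing of size at least $L-\log T$ lies in a block, and no block contains two of them.

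(ii) Every point of sparsity at most $r(T)$ is interior to a block.

(iii) Every block with $t_j\le T$ has $H_j\le(\beta+\eta)L$.

(iv) All sparsities are at most $aL$, for a constant $a<1$.

*Proof.* We have $N\Pr(s_1\le s)=N(1-(1-s/n)^b)\to s$ and $N\Pr(t_1\le t)=t$. Harris's inequality [15] states that an increasing event and a decreasing event of independent variables are nonpositively correlated. It gives $\Pr(s_1\le s,\ t_1\le t)=O(N^{-2})$. The Poisson limit theorem for independent blocks now gives convergence to independent Poisson processes.

Statement (i) fails with probability at most $bT/n+N(bT/n)^2=o(1)$.

For (ii), extend the spacings to a two-sided independent sequence, which can only decrease sparsities. Let $q'$ be the probability that a given run of $2k$ consecutive points contains a point of sparsity at most $r(T)$. A block contains $\lfloor b/4k\rfloor$ such runs of interior points that depend on disjoint sets of spacings. Hence $(1-q')^{\lfloor b/4k\rfloor}\ge1-T/N$, and $q'=o(1/N)$. The points of $X$ that are not interior are covered by $O(N)$ runs, which proves (ii).

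For (iii), Harris's inequality and a Chernoff bound give
$$\Pr\bigl(t_1\le T,\ H_1>(\beta+\eta)L\bigr)\le\frac TN\, b\,\Pr\bigl(\xi_1+\dots+\xi_{k-1}>(\beta+\eta)L\bigr)=o(1/N).$$

For (iv), choose $\beta'\in(\beta,\beta^*)$ and $a\in(1/2,1)$ with $\Phi_{\beta'}(2a)>1$. The Chernoff bound gives $1-q(aL)\le n^{-\Phi_{\beta'}(2a)}=o(1/n)$, which handles $k\le i\le n-k+1$. The first $k$ points have sparsity at most $x_k-x_1$, and $(x_k-x_1)/L\to\beta<a$ in probability. The last $k$ points are handled in the same way. ∎

By Skorokhod's theorem, we may couple the samples with the cuts and peaks so that the convergence in Lemma 3 is almost sure.

**Lemma 4.** Under this coupling, the following holds whp for every tree $\tau$ with $K$ leaves. The $\tau$-pruning of $X$ exists, and it is unambiguous if and only if the $\tau$-pruning of $[0,1]$ is $\lambda$-good.

*Proof.* Let $S$ be the earliest cut time. By choosing first $T$ and then $T'>T$ large, we can make the probability of the following conditions arbitrarily close to one.

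1. Every interval $I$ of every $K$-pruning has $s(I)<T$, $t(I)<T$ and $s(I)^\lambda t(I)<S^\lambda T$.
2. Any two peaks with times at most $T$ have a cut between them with time less than $T'$.

Assume these conditions, together with (i)–(iv) of Lemma 3 at level $T'$. Only finitely many atoms have time at most $T'$. Almost surely their positions and times are distinct, and no time equals $T$ or $T'$. Equality in (1) also has probability zero, because the later of the two peaks is not the earliest peak of any interval. For large $n$ we may therefore identify these atoms with the block atoms converging to them, without changing any of these comparisons.

By (i), the $\tau$-pruning of $X$ is obtained by splitting at the spacings that correspond to the cuts of the $\tau$-pruning of $[0,1]$. If cluster $c$ corresponds to interval $I$, then $g(c)=L-\log s(I)$, and $m(c)=r(t(I))$ by (ii). By (iv) and Lemma 1(a), this pruning is weakly separable. It remains to compare $R(x,y)$ within clusters with each of the numbers
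$$g(c)/m(c)=W(s(I),t(I)).$$

*Case 1: $x$ or $y$ has sparsity greater than $r(T)$.* By (iv), $\epsilon(x,y)$ is at most the largest spacing, so $R(x,y)\le W(S,T)$. By condition 1 and (6), this is smaller than every $g(c)/m(c)$.

In the remaining cases, (ii) shows that $x$ and $y$ are interior to blocks $j$ and $j'$ with $t_j,t_{j'}\le T$.

*Case 2: $j=j'$.* All points between $x$ and $y$ are interior to this block, so $\epsilon(x,y)\le H_j$. Thus
$$\frac{R(x,y)}{g(c)/m(c)}\le\frac{H_j}{g(c)}\cdot\frac{r(t(I))}{r(t_j)}.$$
By (iii), with $\eta$ tending to zero slowly, the first factor is at most $\beta+o(1)$. By Lemma 2, the second is $O(1)$ if $\beta=0$ and $1+o(1)$ if $\beta>0$. In either case the product is eventually less than one.

*Case 3: $j\ne j'$.* Let $\sigma$ be the time of the earliest cut between the two peaks. By condition 2 and (iv), $\epsilon(x,y)=L-\log\sigma$. The largest value of $R(x,y)$ for these two blocks is therefore $W(\sigma,\max\{t_j,t_{j'}\})$. By (6), this is smaller than every $g(c)/m(c)$ exactly when the two peaks satisfy (1).

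Finally, by condition 1, inequality (1) holds automatically when one of the peaks has time greater than $T$. Lemma 1(b) completes the proof. ∎

*Proof of Theorem 1.* Only prunings can be unambiguous, so Lemma 4 gives the limit in (a).

With probability $\binom{2K-1}{K}^{-1}$, the first $K$ peaks and the first $K-1$ cuts alternate along $[0,1]$. In that case, split at these cuts. For two peaks in a common interval, $\sigma(v,v')$ exceeds every $s(I)$, and $\max\{t,t'\}$ exceeds every $t(I)$. This pruning is $\lambda$-good, which gives the lower bound in (a).

For (b), a pruning is $0$-good exactly when the first $K$ peaks lie in distinct intervals. Their positions are independent and uniform. Write $p_K=P_K(0)$ and $p_1=1$. The number $i$ of these peaks to the left of the earliest cut is uniform on $\{0,\dots,K\}$. Given that cut and the side on which each peak falls, the two sides are independent rescaled copies of the problem, since only the order of the cut times matters. Success requires $0<i<K$ and success on both sides. Therefore
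$$(K+1)\,p_K=\sum_{i=1}^{K-1}p_i\,p_{K-i}.$$
Kishore's recurrence [16], applied to $J_1$, states that the sums $Z_K=\sum_m j_m^{-2K}$ satisfy $Z_1=1/8$ and $(K+1)Z_K=\sum_{i=1}^{K-1}Z_iZ_{K-i}$ for $K\ge2$. Hence $p_K=8^KZ_K$.

For (c), there is only one $2$-pruning, and both its intervals have $s(I)=S$. With $T_0=\max_I t(I)$, inequality (1) reads
$$\bigl(\sigma(v,v')/S\bigr)^\lambda\max\{t,t'\}>T_0.$$
Since $\sigma(v,v')>S$, the event of being $\lambda$-good increases with $\lambda$. With positive probability exactly two peaks precede $T_0$, at times $t<t'$. The pruning is then $\lambda$-good exactly when $\lambda>\log(T_0/t')/\log(\sigma(v,v')/S)$. Given the cuts, the peak positions and $t'$, the difference $T_0-t'$ is exponential. So this ratio has full support on $(0,\infty)$, and the increase is strict.

For (d), sparsities increase with $k$, so we may assume $\beta<1$ and $k=\lceil\beta L\rceil$. Choose $a>1$ with $\Phi_\beta(2a)<1$. Stirling's formula gives $1-q(aL)=n^{-\Phi_\beta(2a)+o(1)}$. There are $n^{1-o(1)}$ disjoint windows, so whp some point has sparsity greater than $aL$. On the other hand, whp every spacing is smaller than $aL$, and hence so is every $g(c)$. Lemma 1(a) then rules out weak separability. ∎

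*Proof of Theorem 2.* The condition $h(c)<g(c)$ does not involve $N_p$. Suppose two sets $c,c'$ satisfying it intersect, with $h(c)\le h(c')$. Then $c$ is connected by steps shorter than $g(c')$, so $c\subseteq c'$. Such sets are thus nested or disjoint, and they are all nodes of one binary hierarchy on $X$. Order the two children of each node. A partition of $X$ into $K$ nodes is the leaf set of a subtree containing the root, and this subtree is determined by its shape. This proves (a).

For (b) and (c), fix $M$ and use the same blocks for $k=2,\dots,M$. The cut process does not depend on $k$. Write $r_k(t)$ for $r(t)$ with parameter $k$. The proof of Lemma 2 gives $q(r_k(T))=O(1/n)$, so $r_k(T)=O(n^{-1/(k-1)})$.

Suppose a block has peak time at most $T$ for two parameters $k<k'$. It then contains $k-1$ consecutive spacings of size at most $r_k(T)$. It also contains $k'-1\ge k$ spacings of size at most $r_{k'}(T)$, at least one of which is not among the former. This has probability at most
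$$b^2\,r_k(T)^{k-1}\,r_{k'}(T)=o(1/N).$$
Hence the cut process and the $M-1$ peak processes converge jointly to independent Poisson processes, and Lemma 4 applies to all parameters at once.

Condition on the cuts. A pruning with interval lengths $a_1,\dots,a_K$ is $0$-good with probability $K!\,a_1\cdots a_K$, independently for each parameter. The probability that the corresponding pruning of $X$ is unambiguous for no $k\le M$ therefore tends to
$$\mathbb E\bigl[(1-K!\,a_1\cdots a_K)^{M-1}\bigr].$$
For $K=2$, the length $a_1$ is uniform, which gives (c). In general, the expectation tends to zero as $M\to\infty$. A union bound over the $\mathrm{Cat}_{K-1}$ trees, together with (a), gives (b). ∎

## VI. Proof of Theorem 3

Rescale the torus to have volume $n$, and let $\omega$ be the volume of the unit ball. We will use radii $r=\Theta(L^{1/d})$. Tile the torus by equal cubes with side between $r/4d$ and $r/2d$. Points in the same cube or in face-adjacent cubes are then within distance $r$. A *box* is a cubical array of these cubes with $\lceil L\rceil$ cubes along each side.

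A given cube has volume $\Omega(L)$, so $B+1$ given cubes are all empty with probability $n^{-\Omega(B+1)}$. There are at most $n$ boxes, each containing $O(L^d)$ cubes. For a sufficiently large constant $B$, a union bound gives
$$\Pr(\text{some box contains more than }B\text{ empty cubes})=O(n^{-K}).\tag{7}$$

**Lemma 5.** Suppose each box contains at most $B$ cubes with no point of a finite set $Y$, where $B$ is a constant. For large $n$, the $r$-graph on $Y$ has a component $\Gamma$ with the following properties. Every point of $Y$ is within distance $O(r)$ of $\Gamma$. Every subset of $Y\setminus\Gamma$ that is connected by steps of length $O(r)$ has diameter $O(r)$.

*Proof.* A *slab* of a box consists of its cubes with one coordinate fixed. Call it *full* if it has no empty cube. Each box has full slabs in every direction, and slabs in different directions intersect. Since $d\ge2$, all points in the full slabs of a box belong to one component.

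A cube in no full slab shares each of its coordinates with some empty cube. There are therefore at most $B^d$ such cubes in a box. Two boxes offset by one cube share more than $2B^d$ cubes, so they determine the same component. Thus all boxes determine one component $\Gamma$, and at most $B^d$ cubes in any box are empty or contain a point outside $\Gamma$.

The first property follows immediately. For the second, a chain with steps $O(r)$ that travels a sufficiently large constant multiple of $r$ visits more than $B^d$ cubes in the box centered at its start. It must therefore meet $\Gamma$. ∎

We will use the following observation twice. In a component of the $r$-graph with diameter $O(r)$, take points with least and greatest first coordinate, and call them its *extreme points*. The open half-balls of radius $r$ facing outward from these points contain no point of the graph. They are disjoint and have total volume $\omega r^d$.

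Fix $\delta\in(0,1/2)$. We prove two bounds that match as $\delta\to0$. A *$u$-clump* is a set of $k$ sample points all within distance $u$ of one of them, called its center.

### A. Upper Bound

Define $r$ and $u$ by $\omega r^d=(1-\delta)L$ and $u^{d(k-1)}=n^{-(1-\delta)}$. With probability $1-O(n^{-K})$, the hypothesis of Lemma 5 holds for $X$, and so do the following statements.

1. There are $K+1$ isolated points of the $r$-graph at mutual distances at least $L^2$.
2. There are $K+1$ points at mutual distances at least $L^2$, each having sparsity at most $u$ and no neighbor at a distance in $(u,2]$.

To verify these statements, first replace $X$ by a unit-rate Poisson process, and pack $n^{1-o(1)}$ disjoint balls of radius $L^2$ into the torus. For either type of point, each ball independently has probability at least $n^{-(1-\delta)-o(1)}$ of containing one within distance $1$ of its center. The number of successes is binomial with mean at least $n^{\delta-o(1)}$, so the failure probability is smaller than any power of $1/n$. Conditioning on exactly $n$ points increases it by a factor $O(\sqrt n)$.

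Assume these events, and suppose $C$ is an unambiguous $K$-clustering. By Lemma 5, $X$ is connected by steps of length $O(r)$, so $g(c)=O(r)$ for all $c\in C$.

Two points $y,y'$ from statement 2 share a cluster. They satisfy $\epsilon(y,y')\ge1$, so $R(y,y')\ge1/u$. By Lemma 1(b), every cluster has $m(c)<u\,g(c)\le u'$, for a deterministic $u'=O(ur)$. By Lemma 1(a), every cluster thus contains a $u'$-clump.

Two points from statement 1 also share a cluster, say $c_0$. Then $r<h(c_0)<g(c_0)=O(r)$, and $c_0$ has diameter at least $L^2$. By Lemma 5, $c_0$ meets $\Gamma$. Since $g(c_0)>r$, it contains $\Gamma$. The other clusters therefore supply $K-1$ disjoint $u'$-clumps whose centers lie in components of diameter at most $\kappa r$, for a constant $\kappa\ge1$.

Among these centers, choose a maximal set of *leaders* at mutual distances greater than $10\kappa r$. Suppose there are $j$ leaders. The empty half-balls of their components are disjoint and have total volume $j(1-\delta)L$.

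We bound the expected number of such configurations by integrating over the positions of the clump points and of the extreme points of the leaders' components. Some of these points may coincide, which gives only a bounded number of patterns. The contributions are

- a factor $n$ for each leader;
- a factor $O(L)$ for each other center and each additional extreme point, since it lies within $O(r)$ of a leader;
- a factor $O((u')^{d(k-1)})=n^{-(1-\delta)+o(1)}$ for the remaining points of each clump;
- a factor $n^{-j(1-\delta)+o(1)}$ for the other $n-O(1)$ sample points to avoid the half-balls.

The product is $n^{-(K-1)+(K-1+j)\delta+o(1)}$. Summing over $j\le K-1$ bounds the probability of an unambiguous $K$-clustering by $n^{-(K-1)(1-2\delta)+o(1)}$.

### B. Lower Bound

Now define $r$ and $u$ by $\omega r^d=(1+\delta)L$ and $u^{d(k-1)}=n^{-(1+\delta)}$. Choose an unordered collection of $K-1$ disjoint sets of $k$ sample indices. There are $\Theta(n^{k(K-1)})$ choices.

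For each choice, consider the following event. Each chosen set is a $u$-clump centered at its point of least index. The centers are at mutual distances at least $L^2$. The set $Y$ of remaining points avoids the balls of radius $r+1$ around the centers, which we call *holes*. This event has probability
$$(\omega u^d/n)^{(k-1)(K-1)}\;n^{-(K-1)(1+\delta)+o(1)}.\tag{8}$$
Given the event and the clumps, the points of $Y$ are independent and uniform outside the holes. We claim that whp their sparsities lie in $(2u,r]$ and their $r$-graph is connected.

The expected number of points of $Y$ with sparsity at most $2u$ is $O(n^{-\delta})$. Among points farther than $2r+1$ from all centers, the expected number with fewer than $k$ points of $Y$ within distance $r$ is at most $n^{-\delta+o(1)}$. For a point closer to a center, the half-ball of radius $r$ facing away from that center avoids all holes. The corresponding expected number for these points is therefore $O(L^{k-1}n^{-1/2})$. This proves the claim about sparsities.

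The holes meet only $O(1)$ cubes. By the argument for (7), Lemma 5 applies whp to $Y$ with a larger $B$. Any component other than $\Gamma$ then has diameter $O(r)$.

If such a component is farther than $2r+1$ from all centers, its two empty half-balls avoid the holes. The expected number of possible pairs of extreme points is at most $n\cdot O(L)\cdot n^{-(1+\delta)+o(1)}=o(1)$. Otherwise, take its point farthest from the nearby center. The half-ball facing away from that center is empty and avoids the holes. The expected number of such points is $O(Ln^{-1/2})$. This proves connectivity.

When the claim holds, let $C$ consist of $Y$ and the $K-1$ clumps. Every cluster has $g(c)>r$, while $h(c)$ and all sparsities are at most $r$. So $C$ is weakly separable.

Within $Y$ we have $R(x,y)\le r/m(Y)$. Within a clump, the $k-1$ nearest neighbors of each point are the rest of the clump, so $R(x,y)=1\le r/m(Y)$. Each clump has $m(c)\le 2u<m(Y)$. Hence $g(c)/m(c)>r/m(Y)$ for every $c\in C$, and $C$ is unambiguous by Lemma 1(b).

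These successful events are disjoint for different choices of indices. Indeed, the clumps can be read off from $X$ as the components of the $r$-graph on the points of sparsity at most $2u$. Multiplying (8) by the number of choices gives the lower bound $n^{-(K-1)(1+2\delta)+o(1)}$. Letting $\delta\to0$ in the two bounds proves Theorem 3. ∎

## VII. Conclusion

We have determined how often uniform noise has an unambiguous clustering in the sense of [1]. In dimension at least two, with $N_p$ fixed, the probability is polynomially small, with exponent $K-1$. On a line, it has a positive limit when $N_p/\log n$ converges to a value below $0.3733\ldots$, and it tends to one if $N_p$ is tuned freely.

These results are asymptotic. On the line some of the approximations improve only with $\log n$, so the limits may be approached slowly. Rates of convergence, the critical case $\beta=\beta^*$, and nonuniform null distributions remain open.

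## Appendix

### A. Strong Separability

A clustering is *strongly separable* [1] if there is one constant $A$ such that $\epsilon^*(c)\le A\,m(c)<\epsilon(x,y)$ whenever $x\in c\in C$ and $y\notin c$. This condition rejects noise on a line when $N_p=o(\log n)$, but it need not do so for larger $N_p$.

**Theorem 4.** Let $X$ be as in Theorem 1, with $N_p/\log n\to\beta<\beta^*$. If $\beta=0$, then whp $X$ has no strongly separable $K$-clustering. If $\beta>0$, then the probability that $X$ has a strongly separable $2$-clustering tends to
$$2\int_0^1\!\!\int_1^\infty\frac{a(1-a)}{\bigl(a+(1-a)z\bigr)^2\,\bigl(1-a+a\,z^{1/\lambda(\beta)}\bigr)}\,dz\,da\;>0.$$

*Proof.* A strongly separable clustering is weakly separable, so it is a pruning. By the proof of Lemma 1, a weakly separable clustering is strongly separable exactly when
$$\max_c\,\epsilon^*(c)/m(c)<\min_c\,g(c)/m(c).\tag{9}$$
Let $s'(I)$ be the time of the earliest cut in the interior of $I$. In the proof of Lemma 4, enlarge $T'$ so that it also exceeds every $s'(I)$ with probability close to one. Lemma 3(iv) then gives $\epsilon^*(c)/m(c)=W(s'(I),t(I))$, while $g(c)/m(c)=W(s(I),t(I))$ as before.

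If $\beta=0$, take two intervals with $t(I)<t(I')$. By (6), $W(s'(I),t(I))>W(s(I'),t(I'))$ for large $n$, so (9) fails.

Suppose $\beta>0$ and $K=2$. Let $I$ contain the earliest peak, and let $I'$ be the other interval. By (6), the limiting form of (9) is
$$\bigl(s'(I)/S\bigr)^\lambda>t(I')/t(I),$$
since the other three comparisons hold automatically and equality has probability zero.

By symmetry, we may count the case in which $I$ is the left interval and double the result. The left interval has uniform length $a$. Given $a$, the variables $t(I)$, $t(I')$, $S$ and $s'(I)-S$ are independent exponentials with rates $a$, $1-a$, $1$ and $a$. Thus $z=t(I')/t(I)$ has density $a(1-a)/(a+(1-a)z)^2$, and $\Pr(s'(I)/S>y)=1/(1-a+ay)$ for $y\ge1$. Setting $y=z^{1/\lambda}$ and integrating over $z>1$ and $a\in(0,1)$ gives the formula. ∎
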